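\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amsfonts}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}
\begin{center}
{\LARGE\textbf{Sharp Gain Conditions for Leader-following Consensus with a Time-varying Leader under Measurement Noises}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study Shang's protocol for following a leader of unmeasured
velocity from noisy position measurements. The protocol involves a
consensus gain $h(t)$, the velocity factor $g(t)$ of the leader and an
estimator constant $\gamma$. For each fixed digraph rooted at the
leader, we characterize the largest bound on $\gamma g/h$ that is safe
however this ratio varies in time. The bound lies between $\lambda_1$
and $\kappa\lambda_1$, where $\lambda_1$ is the least real eigenvalue
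of the grounded Laplacian and $\kappa=3.0448\ldots$. Both constants
are optimal, and the upper one is attained whenever the spectrum is
real. Below the bound, we give necessary and sufficient conditions for
the position and estimation errors to vanish in mean square, and for
them to vanish almost surely. The gains need not be monotone or square
integrable. The same conditions are exact for switching, possibly
unbalanced digraphs, provided that $\gamma$ times the asymptotic lag
of the first-order network is less than $1/2$. This constant is
optimal as well.
\end{abstract}

\bigskip
\noindent{\Large\textbf{1. Introduction}}
\smallskip

Following a moving leader by local interaction is a basic task in the
coordination of multi-agent systems. When only positions can be
sensed, the followers have to estimate the leader's velocity. When the
sensing is noisy, their gains have to be small enough to average out
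the noise and large enough to keep up with the leader. It is natural
to ask exactly which gains meet both demands.

A distributed velocity estimator for the noise-free problem is given
in \cite{HHG}. Decreasing gains are used against measurement noises in
\cite{HM}, and \cite{LZ} gives necessary and sufficient conditions for
mean square average consensus of first-order agents. Shang \cite{S}
combines the estimator with a decreasing gain $h$. The main theorem of
\cite{S} asserts mean square convergence on a fixed digraph when
$\int h=\infty$, $\int h^2<\infty$, and the ratio $g/h$ stays below a
bound obtained from a Lyapunov equation; here $g$ is a known factor of
the leader's velocity. A second theorem covers switching digraphs that
are balanced and rooted at the leader at every instant. Hu and Feng
\cite{HF} prove mean square convergence of a closely related scheme.
Later, convergence rates were obtained in \cite{CW} for linear agents
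that exchange their states. For first-order agents, \cite{ZLZ} gives
necessary conditions and sufficient conditions for consensus without
square integrability. Noise-free linear agents on jointly connected
networks are treated in the recent paper \cite{CLH}. These works do
not determine how large a time-varying ratio $g/h$ the estimator can
tolerate, or the exact noise conditions for it, and we know of no work
that does.

In this paper we keep the protocol of \cite{S} and improve its
convergence theorems in three ways.

First, for a fixed digraph rooted at the leader, we replace the bound
on $\gamma g/h$ by the best possible one, $K_*(H)$, where $H$ is the
grounded Laplacian. It is defined through a scalar differential
equation, depends only on the spectrum of $H$, and satisfies the sharp
inequalities $\lambda_1\le K_*(H)\le\kappa\lambda_1$. We compute it
when each eigenvalue $\lambda$ is real or satisfies
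$|\lambda|>(1+\sqrt2)\re\lambda$. For a directed path of $n$ followers
with unit weights it equals $3.0448\ldots$, whereas the bound of
\cite{S} is at most $\sqrt3/n$.

Second, below this threshold we find necessary and sufficient
conditions for mean square consensus and for almost sure consensus.
The latter is left as a future topic in \cite{S}. The ratio $g/h$ may
oscillate or tend to zero. One of the conditions, $\int g=\infty$, is
missing from the statements in \cite{S}; see Remark 4.

Third, we prove the same equivalences for switching digraphs under a
bound on the lag of the first-order network. This needs neither
balance nor connectivity at every instant, and the constant $1/2$ in
the bound cannot be increased.

Our approach is to pass to coordinates in which the network enters
only one of the two error equations, and to measure decay in the time
$\gamma\int g$ instead of $\int h$. Several tools are borrowed. The
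threshold for a real scalar equation belongs to the classical theory
of absolute stability in the plane. We believe that the constant
$\kappa$ goes back to Levin \cite{L}, and we derive it by the method
of generalized first integrals \cite{HoM}. The threshold for a constant
ratio is of the type known in second-order consensus \cite{YCC}.
Lemma 3 adapts arguments on products of matrices from \cite{B,BW}; see
\cite{BM} for recent general results on switching in two complex
dimensions. A series test of the type (C3) below was found by Appleby,
Cheng and Rodkina \cite{ACR} for stochastic equations with a constant
stable drift matrix. We carry it over to our time-varying drift by
dyadic chaining.

Section 2 states the model. Section 3 proves the results, first for
fixed and then for switching topologies. Section 4 revisits the
example of \cite{S}, and Section 5 concludes.

\bigskip
\noindent{\Large\textbf{2. Problem formulation}}
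\smallskip

The leader has index $0$ and the followers have indices $1,\dots,n$.
They are the vertices of a weighted digraph $\overline{\mathcal G}$
without loops. The arc $(j,i)$ is present when $a_{ij}>0$, and means
that follower $i$ measures agent $j$; otherwise $a_{ij}=0$. Let $L$ be
the Laplacian of the subgraph $\mathcal G$ of followers, so that
$L_{ij}=-a_{ij}$ for $i\ne j$ and $L\one=0$, where $\one$ is the vector
of ones. Put $b_i=a_{i0}$ and
$$
H=L+\mathrm{diag}(b_1,\dots,b_n).
$$
The digraph $\mathcal G$ is balanced if $\one^TL=0$. We call
$\overline{\mathcal G}$ rooted if there is a directed path from $0$ to
every follower. Under switching topology the weights are deterministic
piecewise continuous functions of time.

The agents move according to
\begin{equation}
\dot x_i=u_i\quad(1\le i\le n),\qquad
\dot x_0=g(t)v_0,\qquad \dot v_0=a_0(t).\label{model}
\end{equation}
The functions $g$ and $a_0$ are known to the followers, but $v_0$ is
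not. Follower $i$ has two measurements
$y_{ji}=x_j+\sigma_{ji}n_{ji}$ and $y'_{ji}=x_j+\sigma_{ji}n'_{ji}$ of
each neighbor $j$, where all $n_{ji},n'_{ji}$ are independent standard
white noises. It keeps an estimate $v_i$ of $v_0$ and applies the
protocol of \cite{S}:
\begin{equation}
u_i=h(t)\sum_{j=0}^na_{ij}(y_{ji}-x_i)+g(t)v_i,\qquad
\dot v_i=a_0(t)+\gamma h(t)\sum_{j=0}^na_{ij}(y'_{ji}-x_i).
\label{protocol}
\end{equation}
Here $g,h:[0,\infty)\to(0,\infty)$ are piecewise continuous. We allow
any constant $\gamma>0$, while \cite{S} requires $\gamma<1$.

The errors $p=x-x_0\one$ and $v^*=v-v_0\one$ solve the It\^o equations
$$
\dd p=(-hHp+gv^*)\dd t+hG\,\dd W_1,\qquad
\dd v^*=-\gamma hHp\,\dd t+\gamma hG\,\dd W_2,
$$
where $W_1,W_2$ are independent standard Brownian motions in
$\mathbb R^n$, and $G$ is diagonal with
$G_{ii}=(\sum_{j=0}^na_{ij}^2\sigma_{ji}^2)^{1/2}$. Write
$\varepsilon=(p,v^*)$, and let $\|\cdot\|$ be the Euclidean or
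Frobenius norm. As in the theorems of \cite{S}, \emph{mean square
consensus} means that $E\|\varepsilon(t)\|^2\to0$ for every
deterministic $\varepsilon(0)$. \emph{Almost sure consensus} means that
$\varepsilon(t)\to0$ a.s.\ for every such $\varepsilon(0)$. Both
notions include the estimation error.

We work with
$$
z=p-v^*/\gamma,\qquad \xi=(p,z),\qquad k=\gamma g,\qquad
\Gamma(t)=\int_0^tk(s)\dd s.
$$
The norms $\|\xi\|$ and $\|\varepsilon\|$ are equivalent, and
\begin{equation}
\left\{\begin{array}{l}
\dd p=\big(-hHp+k(p-z)\big)\dd t+hG\,\dd W_1,\\[2pt]
\dd z=k(p-z)\dd t+hG\,(\dd W_1-\dd W_2).
\end{array}\right.\label{sde}
\end{equation}
Let $\Phi(t,s)$ be the transition matrix of (\ref{sde}) without noise.
With $W=(W_1,W_2)$,
\begin{equation}
\xi(t)=\Phi(t,0)\xi(0)+\int_0^t\Phi(t,s)\Sigma(s)\dd W(s),\qquad
\Sigma=h\begin{pmatrix}G&0\\G&-G\end{pmatrix}.\label{voc}
\end{equation}

\noindent\textbf{Remark 1.}\quad{\itshape Let $\Psi(t,s)$ be the
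transition matrix of $\dot p=-hHp$. The matrix $-hH$ is Metzler, that
is, nonnegative off the diagonal, and $H\one\ge0$. Hence for $t\ge s$
the matrix $\Psi(t,s)$ is nonnegative with row sums at most $1$.}

\bigskip
\noindent{\Large\textbf{3. Convergence analysis}}
\smallskip

For comparison, the hypotheses of the main theorem of \cite{S} are
$0<\gamma<1$ and the following.

\smallskip
\noindent\textbf{(A1)}\quad $\overline{\mathcal G}$ is rooted.\\
\textbf{(A2)}\quad
$\inf_t h/g>\lambda_{\max}(P)/(2\gamma(1-\gamma^2))$, where
$H^TP+PH=I_n$.\\
\textbf{(A3)}\quad $\int_0^\infty h\,\dd t=\infty$.\\
\textbf{(A4)}\quad $\int_0^\infty h^2\dd t<\infty$.

\smallskip
Our conditions are as follows.

\smallskip
\noindent\textbf{(C1)}\quad $\int_0^\infty g\,\dd t=\infty$.

\smallskip
\noindent When (C1) holds, define $t_m$ by $\Gamma(t_m)=m$ for
$m=0,1,\dots$, and set
$$
J_m=[t_m,t_{m+1}],\qquad \beta_m=\int_{J_m}h^2\|G\|^2\dd t.
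$$
\textbf{(C2)}\quad $\beta_m\to0$.\\
\textbf{(C3)}\quad $\sum_me^{-\delta/\beta_m}<\infty$ for every
$\delta>0$, where $e^{-\delta/0}=0$.

\smallskip
\noindent\textbf{Remark 2.}\quad{\itshape The number $\beta_m$ is the
average of $\|G\|^2h^2/(\gamma g)$ over $J_m$ with respect to
$\dd\Gamma$. Clearly (C3) implies (C2). If the weights are bounded,
then (C1) and (A4) imply (C3), since $e^{-\delta/\beta}\le\beta/\delta$.}

\smallskip
Below, $c$ and $C$ denote positive constants that may change from line
to line. The first lemma reduces the stochastic problem to the
deterministic estimate
\begin{equation}
\|\Phi(t,s)\|\le Ce^{-c(\Gamma(t)-\Gamma(s))},\qquad t\ge s\ge0.
\label{S}
\end{equation}
It is enough to check (\ref{S}) for all sufficiently large $s$, since
a bounded initial interval only changes $C$.

\smallskip
\noindent\textbf{Lemma 1.}\quad{\itshape The topology may be fixed or
switching.

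(a) Either form of consensus implies $\Phi(t,0)\to0$ and (C1). Mean
square consensus implies (C2), and almost sure consensus implies (C3).

(b) Suppose that (\ref{S}) and (C1) hold. Then (C2) implies mean square
consensus, and (C3) implies almost sure consensus. Moreover, for some
$\rho\in(0,1)$ and all $m$,
\begin{equation}
c\beta_m\le\sup_{t\in J_m}E\|\varepsilon(t)\|^2\le
C\Big(\rho^m\|\varepsilon(0)\|^2+\sum_{j=0}^m\rho^{m-j}\beta_j\Big).
\label{rate}
\end{equation}}

\noindent\textbf{Proof.} (a) The stochastic integral in (\ref{voc}) has
a symmetric law, so $\|\xi(t)\|\ge\|\Phi(t,0)\xi(0)\|$ with probability
at least $1/2$. Thus convergence in probability for all $\xi(0)$ forces
$\Phi(t,0)\to0$. By invertibility, $\Phi(t,s)\to0$ for each $s$.

Consider the noise-free solution with $\xi(s)=(0,\one)$. Remark 1 and
Gronwall's inequality give
$\|\xi(t)\|_\infty\le e^{2(\Gamma(t)-\Gamma(s))}$, and therefore
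$$
\|z(t)-\one\|_\infty\le e^{2(\Gamma(t)-\Gamma(s))}-1.
$$
If $\Gamma$ were bounded and $s$ were large, this would stay below
$1/2$ for all $t\ge s$, contradicting $z(t)\to0$. So (C1) holds.

By the second equation of (\ref{sde}),
\begin{equation}
N_m:=z(t_{m+1})-z(t_m)-\int_{J_m}(p-z)\dd\Gamma
=\int_{J_m}hG\,(\dd W_1-\dd W_2).\label{N}
\end{equation}
The $N_m$ are independent centered Gaussian vectors with
$E\|N_m\|^2=2\beta_m$. Since $\int_{J_m}\dd\Gamma=1$, Minkowski's
inequality gives $2\beta_m\le16\sup_{J_m}E\|\xi\|^2$. This proves the
necessity of (C2) and the lower bound in (\ref{rate}).

If $\xi(t)\to0$ a.s., then $N_m\to0$ a.s.\ by (\ref{N}). The second
Borel--Cantelli lemma gives $\sum_m\Pr(\|N_m\|>u)<\infty$ for all
$u>0$. Some coordinate of $N_m$ has variance at least $2\beta_m/n$, and
a standard normal variable exceeds $s\ge0$ in modulus with probability
at least $ce^{-s^2}$. Hence
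$\Pr(\|N_m\|>u)\ge ce^{-nu^2/(2\beta_m)}$, and (C3) follows.

(b) We have $\|\Sigma\|^2=3h^2\|G\|^2$. The It\^o isometry applied to
(\ref{voc}), together with (\ref{S}), gives the upper bound in
(\ref{rate}). This bound tends to zero under (C2).

Now assume (C3), and put
$$
Y(s,t)=\int_s^t\Phi(t,s')\Sigma(s')\dd W(s'),\qquad
R_m=\sup_{t\in J_m}\|Y(t_m,t)\|.
$$
By (\ref{voc}) and (\ref{S}),
$$
\sup_{J_m}\|\xi\|\le
C\Big(e^{-cm}\|\xi(0)\|+\sum_{j=0}^me^{-c(m-j)}R_j\Big),
$$
so it suffices to show that $R_m\to0$ a.s. If $\beta_m=0$, then
$R_m=0$. Otherwise choose nested partitions $\mathcal P_l$ of $J_m$,
$l\ge0$, into $2^l$ intervals, on each of which $h^2\|G\|^2$ has
integral $2^{-l}\beta_m$.

Fix $t\in J_m$, and let $s_l$ be the last endpoint of $\mathcal P_l$
not exceeding $t$. Then $[t_m,s_l]$ is a union of adjacent intervals,
at most one from each of $\mathcal P_0,\dots,\mathcal P_l$. Accordingly
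$Y(t_m,t)$ is the sum of the terms $\Phi(t,s')Y(s,s')$ over these
intervals $[s,s']$, plus $Y(s_l,t)$. The last term has second moment at
most $C2^{-l}\beta_m$. Letting $l\to\infty$, and using the boundedness
of $\Phi$ and continuity in $t$, we get
\begin{equation}
R_m\le C_0\sum_{l\ge0}\ \max_{[s,s']\in\mathcal P_l}\|Y(s,s')\|
\quad\text{a.s.},\label{chain}
\end{equation}
with $C_0$ independent of $m$.

A centered Gaussian vector $Y$ whose covariance has eigenvalues $d_i$
with $\sum_id_i\le d$ satisfies
$Ee^{\|Y\|^2/(4d)}=\prod_i(1-d_i/(2d))^{-1/2}\le\sqrt2$. Hence
$\Pr(\|Y\|>u)\le2e^{-u^2/(4d)}$. For intervals of $\mathcal P_l$ we may
take $d=C_12^{-l}\beta_m$. Apply this at the levels $u2^{-l/4}$, whose
sum is less than $7u$. With $q_m=u^2/(4C_1\beta_m)$, (\ref{chain})
yields
$$
\Pr(R_m>7C_0u)\le\sum_{l\ge0}2^{l+1}e^{-2^{l/2}q_m}\le Ce^{-q_m}
\qquad\text{if }q_m\ge1.
$$
By (C3) this is summable in $m$ for every $u>0$. The first
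Borel--Cantelli lemma gives $R_m\to0$ a.s. $\Box$

\bigskip
\noindent{\large\textbf{3.1. Fixed topology}}
\smallskip

In the time $\tau=\int_0^th$, and with $r=\gamma g/h$, an eigenvalue
$\lambda$ of $H$ gives rise to the noise-free system
\begin{equation}
p'=-\lambda p+r(\tau)(p-z),\qquad z'=r(\tau)(p-z),\qquad
\zeta=(p,z)\in\mathbb C^2.\label{mode}
\end{equation}
Equivalently, $w=p-z$ solves $w''+\lambda w'+\lambda r(\tau)w=0$. The
function $V=|p|^2+|z|^2$ satisfies
\begin{equation}
V'=-2(\re\lambda)|p|^2+2r(|p|^2-|z|^2).\label{V}
\end{equation}
Let $\mathcal R_K$ be the set of step functions
$r:[0,\infty)\to(0,K]$, with finitely many jumps on bounded intervals,
such that $\int_0^\infty r=\infty$. For $\re\lambda>0$ define
$$
K_*(\lambda)=\sup\{K>0:\ \text{all solutions of (\ref{mode}) tend to
$0$ for all }r\in\mathcal R_K\}.
$$
Under (A1), let $K_*(H)$ be the minimum of $K_*(\lambda)$ over the
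eigenvalues of $H$. This makes sense by the next lemma, and Theorem 2
shows that it is positive and finite.

\smallskip
\noindent\textbf{Lemma 2.}\quad{\itshape Under (A1), all eigenvalues of
$H$ have positive real part. The least real part, denoted by
$\lambda_1$, is itself an eigenvalue.}

\smallskip
The first assertion is standard; see \cite{HH}. The second is the
Perron--Frobenius theorem for the nonnegative matrix $sI_n-H$ with $s$
large.

\smallskip
\noindent\textbf{Lemma 3.}\quad{\itshape Let $\re\lambda>0$ and
$0<K<K_*(\lambda)$. There are $C,c>0$ such that, for every measurable
$r$ with values in $[0,K]$, the solutions of (\ref{mode}) satisfy
$$
\|\zeta(T)\|\le C\exp\Big(-c\int_0^Tr\Big)\|\zeta(0)\|,\qquad T\ge0.
$$}

\noindent\textbf{Proof.} Let $\mathcal S$ be the set of transition
matrices of (\ref{mode}) over intervals $[0,T]$, for step functions
with values in $(0,K]$ and $\int_0^Tr=1$. These matrices are
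invertible. They form a bounded set, since $V'\le2rV$. Each such $T$ is
at least $1/K$, so concatenation produces elements of $\mathcal R_K$.
Therefore
\begin{equation}
A_m\cdots A_1\to0\quad\text{for every sequence }(A_m)\text{ in }
\mathcal S.\label{prod}
\end{equation}

Let $\mathcal S^m$ be the set of products of length $m$. All products
are bounded by one constant $C$. Otherwise, by invertibility, every
product could be extended to a longer one of norm greater than $1$, and
repeating this would contradict (\ref{prod}). Thus
$$
N(\zeta)=\limsup_{m\to\infty}\sup_{A\in\mathcal S^m}\|A\zeta\|
\le C\|\zeta\|.
$$
If $\mathcal S_\delta\subset\mathcal S$ is a finite $\delta$-net, then
$N(\zeta)\le\max_{A\in\mathcal S_\delta}N(A\zeta)+C\delta\|\zeta\|$. So
$N(\zeta)\le\sup_{A\in\mathcal S}N(A\zeta)$. If $N(\zeta)>0$, we could
therefore choose $A_1,A_2,\dots$ successively with
$N(A_m\cdots A_1\zeta)>N(\zeta)/2$, again contradicting (\ref{prod}).

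Hence $N=0$. Applying this to a basis, we find $m$ such that all
elements of $\mathcal S^m$ have norm at most $1/2$. Split $[0,T]$ into
pieces on which $\int r=m$ and a remainder, on which we use
$V'\le2rV$. This gives the estimate for step functions with values in
$(0,K]$. The general case follows by approximating $r$ in $L^1[0,T]$.
$\Box$

\smallskip
We can now state the main theorem.

\smallskip
\noindent\textbf{Theorem 1.}\quad{\itshape Apply the protocol
(\ref{protocol}) to the system (\ref{model}) on a fixed digraph
satisfying (A1).

(a) Suppose that
\begin{equation}
\limsup_{t\to\infty}\frac{\gamma g(t)}{h(t)}<K_*(H).\label{ratio}
\end{equation}
Then mean square consensus holds if and only if (C1) and (C2) hold, and
almost sure consensus holds if and only if (C1) and (C3) hold. Under
(C1), the error obeys (\ref{rate}).

(b) Let $K>K_*(H)$ and $\gamma>0$, and let $h$ satisfy (A3) and (A4).
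There is a $g$ with $\gamma g/h\le K$ for which (C1)--(C3) hold and
both forms of consensus fail.}

\smallskip
\noindent\textbf{Proof.} (a) By Lemma 1 we only need (\ref{S}). Choose
$K<K_*(H)$ and $s_0$ such that $k\le Kh$ on $[s_0,\infty)$. Apply the
same unitary change of basis to $p$ and $z$, so that $H$ becomes an
upper triangular matrix $(T_{jl})$. Without noise, the pair
$\zeta_j=(p_j,z_j)$ then solves
$$
\dot p_j=-hT_{jj}p_j+k(p_j-z_j)+f_j,\qquad \dot z_j=k(p_j-z_j),\qquad
f_j=-h\sum_{l>j}T_{jl}p_l.
$$
Fix $s\ge s_0$ and a solution with $\|\xi(s)\|=1$, and let
$D(t)=\Gamma(t)-\Gamma(s)$. The ratio $h/k$ may be unbounded, so we
control the coupling $f_j$ by an integral bound. We show by downward
induction on $j$ that
\begin{equation}
\sup_{t\ge s}e^{c_jD(t)}\|\zeta_j(t)\|
+\int_s^\infty e^{c_jD}h|p_j|\,\dd t\le C_j,\label{ind}
\end{equation}
with $c_j,C_j>0$ independent of $s$ and of the solution.

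Assume (\ref{ind}) for all indices $l>j$; for $j=n$ this is an empty
assumption. Take $c>0$ no larger than these $c_l$ and than the rate in
Lemma 3 for $\lambda=T_{jj}$. Then
$\int_s^\infty e^{cD}|f_j|\dd t\le C$. Since $r\,\dd\tau=\dd\Gamma$,
Lemma 3 and variation of constants give
$\|\zeta_j(t)\|\le Ce^{-cD(t)}$. With $c_j=c/2$ we have, almost
everywhere,
$$
\frac{\dd}{\dd t}\big(e^{c_jD}|p_j|\big)
+(\re T_{jj})e^{c_jD}h|p_j|
\le e^{c_jD}\big((c_j+2)k\|\zeta_j\|+|f_j|\big)
\le Cke^{-c_jD}+e^{cD}|f_j|.
$$
The integral of the right side over $[s,\infty)$ is bounded by a
constant, and $\re T_{jj}>0$. This proves (\ref{ind}) for $j$. The
first terms in (\ref{ind}) give (\ref{S}).

(b) There are an eigenvalue $\lambda$ and an $r\in\mathcal R_K$ for
which a solution of (\ref{mode}) does not tend to zero. Put
$g(t)=h(t)r(\tau(t))/\gamma$. By (A3), $\tau(t)\to\infty$, so (C1)
holds, and Remark 2 gives (C2) and (C3). Multiplying the solution by an
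eigenvector of $H$ shows that $\Phi(t,0)\not\to0$. Now apply
Lemma 1(a). $\Box$

\smallskip
To evaluate the threshold, let $\kappa$ be the solution in
$(1/4,\infty)$ of
\begin{equation}
\log\kappa=I(\kappa),\qquad
I(K):=\int_0^\infty\frac{\dd u}{u^2-u+K}
=\frac{2\big(\pi-\arctan\sqrt{4K-1}\big)}{\sqrt{4K-1}}.\label{kappa}
\end{equation}
It exists and is unique because $I$ decreases from $\infty$ to $0$.
Numerically, $\kappa=3.0448\ldots$.

\smallskip
\noindent\textbf{Theorem 2.}\quad{\itshape Let $\lambda=a+\ii b$ with
$a>0$.

(a) $K_*(\lambda)\ge a$. If $b\ne0$, then
$K_*(\lambda)\le a|\lambda|^2/b^2$.

(b) If $|\lambda|>(1+\sqrt2)a$, then $K_*(\lambda)=a|\lambda|^2/b^2$.

(c) If $b=0$, then $K_*(\lambda)=\kappa a$.

(d) Every fixed rooted digraph satisfies
$$
\lambda_1\le K_*(H)\le\kappa\lambda_1.
$$
The upper bound is attained if $H$ has real spectrum, in particular if
$\mathcal G$ is undirected or acyclic. The infimum of
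$K_*(H)/\lambda_1$ over all weighted rooted digraphs is $1$.}

\smallskip
\noindent\textbf{Proof.} (a) If $r\le K<a$, then (\ref{V}) gives
$V'\le-2r\min\{a/K-1,1\}V$. Hence $K_*(\lambda)\ge a$.

For $b\ne0$ put $K_0=a|\lambda|^2/b^2$ and $y=p-(a/\bar\lambda)z$.
Since $K_0(1-a/\bar\lambda)=-\ii a\lambda/b$, substitution in
(\ref{mode}) gives
$$
y'=-\Big(1-\frac r{K_0}\Big)\lambda p
-\ii\,\frac r{K_0}\,\frac{|\lambda|^2}b\,y.
$$
Consequently
\begin{equation}
(|y|^2)'=-2a\Big(1-\frac r{K_0}\Big)\big(|p|^2-\re(p\bar z)\big).
\label{y}
\end{equation}
For $r\equiv K_0$ the modulus of $y$ is conserved, so
$K_*(\lambda)\le K_0$.

(b) Put $\theta=a/|\lambda|$ and $\varphi=b/|\lambda|$. Then
$a/K_0=\varphi^2=1-\theta^2$, and (\ref{V}) becomes
\begin{equation}
V'=-2a\Big(1-\frac r{K_0}\Big)|p|^2-2r\big(|z|^2-\theta^2|p|^2\big).
\label{V2}
\end{equation}
The hypothesis $\theta<\sqrt2-1$ allows us to choose $\omega$ with
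$$
\frac{1+\theta^2}2<\omega<\frac{(1-\theta^2)^2}{1+\theta^2}.
$$
We use the Lyapunov function $U=\max\{\omega V,|y|^2\}$. Let
$\zeta\ne0$ and $r\le K<K_0$.

If $|z|\le\theta|p|$, then $|y|\ge(1-\theta^2)|p|$ and
$V\le(1+\theta^2)|p|^2$, so $|y|^2>\omega V$. Thus
$|z|^2-\theta^2|p|^2>0$ on the cone $\omega V\ge|y|^2$. By homogeneity
and compactness it is at least $cU$ there, and (\ref{V2}) gives
$\omega V'\le-crU$ on this cone.

On the cone $|y|^2\ge\omega V$ we have $2|y|^2>(1+\theta^2)V$. This
excludes $p=0$. Write $z/p=u_1+\ii u_2$. Since
$a/\bar\lambda=\theta(\theta+\ii\varphi)$,
\begin{align*}
0<\frac{2|y|^2-(1+\theta^2)V}{|p|^2}
&=\varphi^2(1-u_1^2-u_2^2)-4\theta^2u_1+4\theta\varphi u_2\\
&=(1-u_1)\big(\varphi^2(1+u_1)+4\theta^2\big)-(\varphi u_2-2\theta)^2.
\end{align*}
Hence $u_1<1$, that is, $|p|^2-\re(p\bar z)>0$. By compactness and
(\ref{y}), $(|y|^2)'\le-cU\le-(c/K)rU$ on this cone.

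Almost everywhere, $U'$ is the derivative of a term attaining the
maximum. So $U'\le-crU$, and $K_*(\lambda)\ge K_0$.

(c) By rescaling $\tau$ we may take $\lambda=1$, and it suffices to
consider real solutions. With $w=p-z$, the system is $p'=-p+rw$,
$w'=-p$. For $K>1/4$ and $pw>0$ define
$$
Q_K=\frac{p^2-pw+Kw^2}K\exp\int_0^{p/w}\frac{\dd u}{u^2-u+K}.
$$
The quotient $u=p/w$ satisfies $u'=u^2-u+r$, and differentiation gives
\begin{equation}
Q_K'=-\frac{2(K-r)pw}{p^2-pw+Kw^2}\,Q_K.\label{Q}
\end{equation}
The boundary values of $Q_K$ are $w^2$ at $p=0$ and $p^2e^{I(K)}/K$ at
$w=0$.

Set $Q=Q_\kappa$ where $pw>0$, and $Q=(p-w)^2$ where $pw\le0$. By
(\ref{kappa}) the pieces agree on the axes. So $Q$ is positive
definite, locally Lipschitz and homogeneous of degree two. Let
$r\in\mathcal R_K$ with $K<\kappa$. A nonzero solution crosses the axes
transversally, hence at isolated times. Off the axes,
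$$
Q'\le-2(1-K/\kappa)pw\quad(pw>0),\qquad
Q'=2r(pw-w^2)\le0\quad(pw<0).
$$
Also $V'=-2p^2-2rw^2+4rpw$ by (\ref{V}). With
$\delta=(1-K/\kappa)/(2K)$ we obtain
$$
(Q+\delta V)'\le-2\delta(p^2+rw^2)\le-cr(Q+\delta V).
$$
Thus $K_*(1)\ge\kappa$.

Now let $K>\kappa$. Start from $(p,w)=(0,1)$ with $r=K$. The quotient
$p/w$ runs from $0$ to $\infty$ in time $I(K)$, and $Q_K$ is conserved
by (\ref{Q}). So the solution arrives at $(X,0)$, where
$X^2=Ke^{-I(K)}>1$. Next let $r=r_0$ for a time $T$. For $r_0=0$ and
$T\to\infty$, this second stage converges to the map
$(p,w)\mapsto(0,w-p)$. The limit of the composed map thus has the
eigenvalue $-X$. By continuity, the composed map has spectral radius
greater than $1$ for some large $T$ and small $r_0>0$. Repeating the
two stages periodically gives an $r\in\mathcal R_K$ with an unbounded
solution. Hence $K_*(1)\le\kappa$.

(d) The inequalities and the case of real spectrum follow from (a),
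(c) and Lemma 2. For the last assertion, let $\mathcal G$ be the
directed $n$-cycle with weights $n^{3/2}$, and let all $b_i=1$. The
eigenvalues of $H$ are $1+n^{3/2}(1-e^{2\pi\ii j/n})$, so
$\lambda_1=1$. For $j=1$ we have $a\to1$ and $|b|\to\infty$ as
$n\to\infty$. By (a), $K_*(H)\le a(1+a^2/b^2)\to1$. $\Box$

\smallskip
\noindent\textbf{Remark 3.}\quad{\itshape Under (A1), assumption (A2)
implies (\ref{ratio}). Indeed, for real $u$,
$$
\|u\|^2=2(Hu)^TPu\le2\lambda_{\max}(P)\|Hu\|\|u\|.
$$
An eigenvector for $\lambda_1$ gives
$\lambda_{\max}(P)\ge1/(2\lambda_1)$. So (A2) yields
$$
\sup_t\frac{\gamma g}h<\frac{2\gamma^2(1-\gamma^2)}{\lambda_{\max}(P)}
\le\frac1{2\lambda_{\max}(P)}\le\lambda_1\le K_*(H).
$$
The improvement can be arbitrarily large. For the path
$0\to1\to\cdots\to n$ with unit weights, $K_*(H)=\kappa$. The vector
$u=(1,2,\dots,n)^T$ has $Hu=\one$, so
$\lambda_{\max}(P)\ge n/(2\sqrt3)$, and (A2) requires
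$\gamma g/h<\sqrt3/n$.}

\smallskip
\noindent\textbf{Remark 4.}\quad{\itshape By Theorem 1 and Remarks 2
and 3, under (A1)--(A4) each form of consensus is equivalent to (C1).
Condition (C1) does not follow from (A1)--(A4), as $h=(t+2)^{-1}$ and
$g=c(t+2)^{-2}$ with small $c$ show. It must therefore be added to
Theorem 1 of \cite{S}, and likewise to Theorem 2 there. The uniform
positive definiteness used in those proofs needs the stronger
condition $\inf_tg/h>0$.}

\bigskip
\noindent{\large\textbf{3.2. Switching topology}}
\smallskip

Now let $H=H(t)$. Define the \emph{lag} $\ell(t)\in\mathbb R^n$ by
\begin{equation}
\dot\ell=-hH\ell+g\one,\qquad\ell(0)=0.\label{lag}
\end{equation}
It is the distance by which noise-free followers without estimators
fall behind a leader with $v_0\equiv1$. By Remark 1, $\ell\ge0$. We
consider two alternative assumptions.

\smallskip
\noindent\textbf{(B1)}\quad For some $\mu>0$, the matrix
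$H(t)+H(t)^T-\mu I_n$ is positive semidefinite for all $t$, and
$\limsup_{t\to\infty}\gamma g/h<\mu/2$.\\
\textbf{(B2)}\quad
$\gamma\limsup_{t\to\infty}\|\ell(t)\|_\infty<1/2$.

\smallskip
\noindent\textbf{Remark 5.}\quad{\itshape In Theorem 2 of \cite{S},
finitely many balanced rooted topologies supply such a $\mu$, and it is
assumed that $\sup_t\gamma g/h<2\gamma^2(1-\gamma^2)\mu$. The right
side is at most $\mu/2$, so that setting is contained in (B1).}

\smallskip
\noindent\textbf{Theorem 3.}\quad{\itshape Apply the protocol
(\ref{protocol}) to the system (\ref{model}) under switching topology,
and assume (B1) or (B2). Then mean square consensus holds if and only
if (C1) and (C2) hold, and almost sure consensus holds if and only if
(C1) and (C3) hold. Under (C1), the error obeys (\ref{rate}).}

\smallskip
\noindent\textbf{Proof.} By Lemma 1 it suffices to prove (\ref{S}), so
we consider noise-free solutions. Under (B1), choose $K<\mu/2$ with
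$k\le Kh$ for large $t$. For such $t$,
$$
\frac{\dd}{\dd t}\|\xi\|^2=-hp^T(H+H^T)p+2k(\|p\|^2-\|z\|^2)
\le-k\min\{\mu/K-2,2\}\|\xi\|^2,
$$
which gives (\ref{S}).

Under (B2), choose $c\in(0,1/2)$ and $s_0$ such that
$\gamma\ell\le(\frac12-c)\one$ on $[s_0,\infty)$. Here and below,
inequalities and absolute values are taken entrywise. Almost
everywhere,
\begin{equation}
\frac{\dd}{\dd t}\begin{pmatrix}|p|\\|z|\end{pmatrix}\le
\begin{pmatrix}-hH+kI_n&kI_n\\kI_n&-kI_n\end{pmatrix}
\begin{pmatrix}|p|\\|z|\end{pmatrix},\label{comp}
\end{equation}
and the matrix on the right is Metzler. Fix $s\ge s_0$, let
$D(t)=\Gamma(t)-\Gamma(s)$, and put
$$
q=\frac c2\one+\gamma\ell,\qquad
\hat p=e^{-cD}q,\qquad \hat z=\frac12e^{-cD}\one.
$$
For $t\ge s$ we have $\frac c2\one\le q\le\frac{1-c}2\one$. Also
$\dot q+hHq\ge k\one$, by (\ref{lag}) and $H\one\ge0$. Therefore
\begin{align*}
\dot{\hat p}+hH\hat p-k\hat p-k\hat z
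&\ge ke^{-cD}\Big(\frac12\one-(1+c)q\Big)\ge0,\\
\dot{\hat z}-k\hat p+k\hat z
&=ke^{-cD}\Big(\frac{1-c}2\one-q\Big)\ge0.
\end{align*}
So $(\hat p,\hat z)$ satisfies the reverse of (\ref{comp}). Its entries
lie between $\frac c2e^{-cD}$ and $\frac12e^{-cD}$. The transition
matrix of a Metzler system is nonnegative, so comparison gives
$\|\xi(t)\|_\infty\le c^{-1}e^{-cD(t)}\|\xi(s)\|_\infty$. This is
(\ref{S}). $\Box$

\smallskip
To verify (B2) from connectivity, we use the following special case of
Theorem 1 of Moreau \cite{M}.

\smallskip
\noindent\textbf{Lemma 4.}\quad{\itshape Let the weights $a_{ij}(\tau)$
be bounded and piecewise continuous. Suppose that there are
$T,\delta>0$ such that, for every $\tau$, the arcs $(j,i)$ with
$\int_\tau^{\tau+T}a_{ij}>\delta$ form a rooted digraph. Then
$p'=-H(\tau)p$ is uniformly exponentially stable.}

\smallskip
\noindent\textbf{Corollary 1.}\quad{\itshape Assume (A3), and let the
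topology switch among finitely many digraphs, which need not be
balanced or rooted. Suppose that there are $T,\delta>0$ such that,
whenever $\int_s^th=T$, the arcs $(j,i)$ with
$\int_s^tha_{ij}>\delta$ form a rooted digraph. Then
$$
M:=\limsup_{t\to\infty}
\Big\|\int_0^t\Psi(t,s)h(s)\one\,\dd s\Big\|_\infty<\infty,
$$
and the conclusions of Theorem 3 hold if
$2\gamma M\limsup_{t\to\infty}g/h<1$. In particular, if $g/h$ is
bounded, they hold for all sufficiently small $\gamma$.}

\smallskip
\noindent\textbf{Proof.} Lemma 4 in the time $\tau=\int_0^th$ gives
$\|\Psi(t,s)\|\le C\exp(-c\int_s^th)$. Hence $M<\infty$, and
$\Psi(t,s)\to0$ for fixed $s$. Since
$\ell(t)=\int_0^t\Psi(t,s)g(s)\one\,\dd s$ and $\Psi\ge0$, we get
$\limsup\|\ell\|_\infty\le M\limsup g/h$. So (B2) holds. $\Box$

\smallskip
The constant $1/2$ in (B1) cannot be increased. Indeed, the cycles in
the proof of Theorem 2(d) are balanced, with $\mu=2$ and $K_*(H)\to1$,
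and Theorem 1(b) applies to them. The next theorem shows that the
constant in (B2) cannot be increased either, even if $g/h$ is constant
and every follower measures the leader at all times.

\smallskip
\noindent\textbf{Theorem 4.}\quad{\itshape Let $K>1/2$ and $\gamma>0$,
let $h$ satisfy (A3) and (A4), and put $g=Kh/\gamma$. There are a
number $n$ of followers and a topology switching among finitely many
weighted digraphs, all with $b_1=\dots=b_n=1$, such that
$\gamma\|\ell(t)\|_\infty\to K$ and (C1)--(C3) hold, but both forms of
consensus fail.}

\smallskip
\noindent\textbf{Proof.} We work in the time $\tau=\int_0^th$. If all
$b_i=1$, then $H\one=\one$ and $\gamma\ell=K(1-e^{-\tau})\one$.
Conditions (C1)--(C3) follow from (A3) and Remark 2. By Lemma 1(a), it
remains to find a switching that is periodic in $\tau$ and whose
noise-free period map has spectral radius greater than $1$.

We use two operations. In \emph{free motion} there are no arcs among
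the followers, so
$$
p_i'=(K-1)p_i-Kz_i,\qquad z_i'=K(p_i-z_i).
$$
We say that $i$ \emph{copies} $j$ when $p_i$ is replaced by $p_j$ and
all other coordinates are unchanged. This linear map is a limit of
transition matrices. To see this, add the single arc $(j,i)$ with
weight $\Lambda$ for a time $\Lambda^{-1/2}$. The flow of
$p_i'=\Lambda(p_j-p_i)$ alone is bounded uniformly in $\Lambda$, and at
that time it tends to the copy map as $\Lambda\to\infty$. By variation
of constants, the remaining terms change it by $O(\Lambda^{-1/2})$. The
spectral radius is continuous, so it suffices to find a finite product
of free motions and copies with spectral radius greater than $1$.

Choose $m\ge2$ with $K(2-2/m)>1$. Take $n=2m$ followers, labeled
$1,\dots,m$ and $\bar1,\dots,\bar m$. For $1\le j\le m$ let $F_j$ be
the subspace defined by
$$
p_{\bar i}=-p_i,\quad z_{\bar i}=-z_i\quad(1\le i\le m),\qquad
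p_i=-p_j\quad(1\le i\le m,\ i\ne j).
$$
On $F_j$ we use the coordinates $(X,z_1,\dots,z_m)$, where $X=p_j$.

Let $l=j+1$ modulo $m$. Stage $j$ consists of free motion for a time
$\eta$, followed by these copies in order:

(i) $l$ copies $j$, and $\bar l$ copies $\bar j$;

(ii) for each $i\ne j,l$, agent $i$ copies $\bar j$, and $\bar i$
copies $j$;

(iii) $j$ copies $\bar l$, and $\bar j$ copies $l$.

\noindent The stage maps $F_j$ into $F_l$. In our coordinates its
matrix is $I_{m+1}+\eta B_j+O(\eta^2)$, where the components of
$B_j(X,z_1,\dots,z_m)$ are
$$
(K-1)X-Kz_j\ \text{ for }X,\qquad K(X-z_j)\ \text{ for }z_j,\qquad
K(-X-z_i)\ \text{ for }z_i,\ i\ne j.
$$
The product of the stages $1,\dots,m$ maps $F_1$ into itself, with
matrix $I_{m+1}+\eta\sum_jB_j+O(\eta^2)$. The plane
$z_1=\dots=z_m=-Z$ is invariant under $\sum_jB_j$, which acts on
$(X,Z)$ by
$$
m\begin{pmatrix}K-1&K\\K(1-2/m)&-K\end{pmatrix}.
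$$
The determinant is $m^2K\big(1-K(2-2/m)\big)<0$, so $\sum_jB_j$ has an
eigenvalue $\nu>0$. The product then has an eigenvalue
$1+\eta\nu+o(\eta)$, whose modulus exceeds $1$ for small $\eta$.
$\Box$

\smallskip
\noindent\textbf{Remark 6.}\quad{\itshape Suppose that all
$b_i\equiv1$ and (A3) holds, and allow any number of followers and any
weights among them. By Theorems 1--4, the best bound on $\gamma g/h$
that is valid for a whole class of topologies is $\kappa$ for fixed
undirected or acyclic graphs, $1$ for fixed digraphs and for balanced
switching digraphs, and $1/2$ for general switching digraphs.}

\bigskip
\noindent{\Large\textbf{4. Numerical example}}
\smallskip

We evaluate the conditions for the network used in \cite{S}. It has
three followers, all $\sigma_{ji}=0.1$, $\gamma=0.5$, and
$$
H=\begin{pmatrix}2&-1&0\\-1&3&-1\\-1&0&1\end{pmatrix}.
$$
Since $\lambda_{\max}(P)\approx0.9447$, assumption (A2) bounds $g/h$ by
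about $0.794$. The eigenvalues of $H$ are $2$ and $2\pm\sqrt2$, so
Theorem 2 gives $K_*(H)=(2-\sqrt2)\kappa\approx1.784$. The optimal
bound on $g/h$ is therefore about $3.567$.

Take $h=(t+2)^{-\alpha}$ and $g=3(t+2)^{-\nu}$ with $0<\alpha\le\nu$,
so that (\ref{ratio}) holds. Condition (C1) means $\nu\le1$. In that
case, by Remark 2, $\beta_m$ is bounded away from zero if
$\nu\ge2\alpha$. If $\nu<2\alpha$, then $\beta_m=O(m^{\nu-2\alpha})$,
because $t_m\ge2m/3$. Thus each form of consensus holds exactly when
$\nu\le1$ and $\nu<2\alpha$. This includes gains with
$\alpha\le1/2$, which violate (A4).

The two forms of consensus can differ. Take
$h=(\log(t+2))^{-\alpha}$ with $\alpha>0$, and $g=3h$. Then
$\log t_m\sim\log m$, and $\beta_m$ is asymptotic to a positive
multiple of $(\log m)^{-\alpha}$. Mean square consensus holds for all
$\alpha>0$, whereas almost sure consensus holds if and only if
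$\alpha>1$.

\bigskip
\noindent{\Large\textbf{5. Conclusion}}
\smallskip

For the protocol of \cite{S}, we have characterized the optimal bound
on $\gamma g/h$ for each fixed rooted digraph, and have given two
bounds with optimal constants for switching digraphs. Below these
bounds, mean square and almost sure consensus are decided exactly by
the divergence of $\int g$ and by the sequence $(\beta_m)$. The bounds
are optimal in the worst case; particular gains or switching signals
may still give consensus beyond them. One question left open is a
formula for $K_*(\lambda)$ when $\lambda$ is nonreal and
$|\lambda|\le(1+\sqrt2)\re\lambda$. For digraphs with such
eigenvalues, Theorem 1 remains valid, but Theorem 2 in general locates
$K_*(H)$ only within the factor $\kappa$.

\end{document}
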